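\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tr}{\operatorname{tr}}

\title{SGD without replacement does not need smooth losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existing proofs that SGD without replacement (SGDo) beats the $\mathcal{O}(1/T)$ rate of with-replacement SGD assume that each of the $n$ losses is smooth. This excludes support vector machines, quantile regression and ReLU networks. We show that on independently drawn data, only the \emph{expected} loss has to be smooth. For arbitrary convex Lipschitz losses with an $\ell_2$ regularizer, SGDo then reaches squared distance $\tO\big(\frac{n}{T^2}+\frac{1}{\sqrt n\,T}\big)$ from the empirical minimizer. If the expected loss has a Lipschitz Hessian, we prove that SGD follows an explicit linear recursion, for every data-independent order and step size schedule that weights the examples about evenly. Reshuffling every $P$ epochs then gives the rate $\tO\big(\frac{Pn^2}{T^3}+\frac{1}{\sqrt n\,T}\big)$, with an exact leading constant when the first term dominates. We prove a matching lower bound for random reshuffling with any constant step size. In fixed dimension, we also extend the linearization to nonconvex losses near a nondegenerate minimum.
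\end{abstract}

\section{Introduction}

Given a training objective
\[
F(x)=\frac1n\sum_{i=1}^n f_i(x),
\]
stochastic gradient descent (SGD) repeats the update $x_{t+1}=x_t-\alpha f'_{i_t}(x_t)$, where $f_i'$ is a gradient or subgradient of $f_i$. With replacement, the indices $i_t$ are independent and uniform. Without replacement (SGDo), each of $K$ epochs runs through a random permutation of the data, for a total of $T=nK$ steps.

The advantage of SGDo in experiments \cite{bottou} is not confined to smooth losses. Shalev-Shwartz et al.\ \cite{pegasos} reported it for the hinge loss, and shuffling is the default when training ReLU networks. Its theoretical explanation, however, depends on smoothness.

For strongly convex $F$, with-replacement SGD has error $\mathcal{O}(1/T)$ whether or not the $f_i$ are smooth \cite{rakhlin}. Faster rates for SGDo on smooth $f_i$ were proved in \cite{gop,haochen,nagaraj}, and lower bounds followed in \cite{safran}. Rajput, Gupta and Papailiopoulos \cite{rajput} showed that the right rates are $n/T^2$ in general and $1/T^2+n^2/T^3$ for quadratic $F$. They conjectured that a Lipschitz Hessian suffices for the second rate, which Li \cite{li} recently proved. They also asked for the rate when the data are reshuffled only every few epochs.

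These upper bounds share one mechanism. The gradients of the $f_i$ at the minimizer cancel over an epoch, and since each gradient is Lipschitz, they almost cancel along a path that stays near the minimizer. A hinge loss breaks this argument, because an arbitrarily small move can change its gradient by a constant. For Lipschitz losses, the best strongly convex guarantee we know of is $\tO(\sqrt n/T)$ \cite{liuzhou}, which is weaker than the with-replacement rate. Some assumption is needed for an advantage, since all orders coincide when all the losses are equal. The question is whether nonsmooth learning problems satisfy a natural assumption under which shuffling wins, and by how much it wins.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|}
\hline
\multicolumn{2}{|c|}{Every loss is smooth}\\ \hline
Upper and lower bounds \cite{nagaraj,rajput} & $\tilde\Theta(n/T^2)$\\ \hline
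With a Lipschitz Hessian \cite{safran,rajput,li} & $\tilde\Theta(n^2/T^3+1/T^2)$\\ \hline\hline
\multicolumn{2}{|c|}{The losses are convex and Lipschitz, with an $\ell_2$ regularizer}\\ \hline
No further assumption \cite{liuzhou} & $\tO(\sqrt n/T)$\\ \hline
Smooth expected loss, Theorem~\ref{thm:first} & $\tO\big(n/T^2+1/(\sqrt n\,T)\big)$\\ \hline
With a Lipschitz expected Hessian, Corollary~\ref{cor:rates} & $\tO\big(n^2/T^3+1/(\sqrt n\,T)\big)$\\ \hline
Lower bound for the same class, Theorem~\ref{thm:lower} & $\Omega\big(n^2/T^3+1/(\sqrt n\,T)\big)$\\ \hline
\end{tabular}
\caption{Error of random reshuffling on strongly convex objectives. The with-replacement rate is $1/T$. A tilde hides logarithmic factors, and lower bounds are for constant step sizes.}
\label{tab:rates}
\end{table}

\paragraph{Our Contributions:}
We show that it suffices for the examples to be independent and for their expected loss to be smooth. Each loss, and the training objective itself, may have kinks. Table~\ref{tab:rates} summarizes the rates.
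\begin{enumerate}
\item For arbitrary regularized convex Lipschitz losses, SGDo attains the smooth rate $\tO(n/T^2)$ for up to $\sqrt n$ epochs. After that its rate stays a factor $\sqrt n$ below $1/T$, up to logarithms (Theorem~\ref{thm:first}).
\item If the expected loss has a Lipschitz Hessian, the SGD iterate equals the solution of a linear recursion up to a small remainder, for general data orders and step sizes (Theorem~\ref{thm:linear}). This gives exact asymptotic errors with and without replacement on each such problem. It also answers, in this setting, the question of \cite{rajput} on infrequent reshuffling (Corollary~\ref{cor:rates}).
\item In fixed dimension the linearization of SGDo holds locally without convexity and without a regularizer (Theorem~\ref{thm:nonconvex}).
\item The new term $1/(\sqrt n\,T)$ is necessary (Theorem~\ref{thm:lower}). On our class, random reshuffling therefore improves on the rate $1/T$ by the factor $\min\{K^2,\sqrt n\}$, up to logarithms.
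\end{enumerate}

The convex upper bounds do not approximate an epoch by a full gradient step. We compare SGD with a reference path, and convexity lets us charge all errors to kinks near that path. We choose a path that depends only weakly on each example. Independence then shows that it rarely passes near the kink of the example being processed. The lower bound uses losses with a narrow notch, which affects the minimizer but which SGDo usually misses.

\section{Related Work}

The smooth theory was sharpened in \cite{ahn,mishchenko,cha} and extended to large step sizes in \cite{liu26,chenzhang}; see \cite{survey} for a current survey. For nonsmooth convex losses, Shamir \cite{shamir} treats one pass on linear prediction problems, and \cite{koren,cai,liuzhou} give multi-pass bounds. Josz, Lai and Li \cite{josz} prove convergence for locally Lipschitz losses. These results hold for worst-case data, and none of them gives a faster rate than sampling with replacement.

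In statistics it is classical that a smooth expected loss can replace smooth losses. The Bahadur--Kiefer representation of quantiles \cite{bahadur,kiefer} and its extension to convex M-estimators \cite{niemiro} are examples, and our Assumption~\ref{as:smooth} is a continuity condition of the kind used in \cite{andrews}. Polyak and Juditsky \cite{polyak} linearize SGD on fresh samples. Theorem~\ref{thm:linear} is an analogue in which each example is reused many times and the error is measured below the statistical scale $n^{-1/2}$.

Several of our tools are borrowed. The comparison sequence in Theorem~\ref{thm:first} is a damped version of the one in \cite{mishchenko}. Bounding a subgradient method by the growth of the function near a comparator goes back to Shor; see \cite{grimmer}. We use the stability of regularized minimizers \cite{bousquet}, and Lemma~\ref{lem:sums} adapts the second-moment argument of Feldman and Vondr\'ak \cite{feldman} to discontinuous summands. Our calculation for linear losses extends that of \cite{safran}.

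\section{Preliminaries and Notation}

Except in Section~\ref{sec:nonconvex}, the components are
\[
f_i(x)=\ell_i(x)+\frac\mu2\|x\|^2,\qquad x\in\R^d .
\]
We write $x^*$ for the minimizer of the \emph{empirical} objective $F$, and $R=\frac1n\sum_i\E\ell_i$ for the expected loss. The data order is always independent of the losses, and expectations are over both. We assume $n\ge2$ and $T\ge3$.

\begin{assumption}[Independent Convex Losses]\label{as:convex}
The $\ell_i$ are independent random functions, each convex and $G$-Lipschitz.
\end{assumption}

For a closed ball $B(x,r)$, let
\[
\omega_i(x,r)=\operatorname{diam}\bigcup_{y\in B(x,r)}\partial\ell_i(y)\ \le\ 2G .
\]

\begin{assumption}[Smoothness in Expectation]\label{as:smooth}
For some $L\ge\mu$, and all $x$ and $r>0$,
\[
\frac1n\sum_{i=1}^n\E\,\omega_i(x,r)\le Lr .
\]
\end{assumption}

Assumption~\ref{as:smooth} implies that $\nabla R$ is $L$-Lipschitz. Convexity gives a converse, so the assumption can be checked from $R$ alone.

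\begin{lemma}\label{lem:trace}
Under Assumption~\ref{as:convex}, if $\nabla R$ is Lipschitz and $\tr\nabla^2R\le\Lambda$ almost everywhere, then Assumption~\ref{as:smooth} holds with $L=\max\{\mu,28\Lambda\}$.
\end{lemma}

It is also easy to check directly. Let $a$ be a feature vector with $\|a\|\le1$.
\begin{itemize}
\item \emph{Absolute, quantile and $\epsilon$-insensitive regression.} Let $\ell(x)=\phi(\langle a,x\rangle-z)$ with $\phi$ convex and $1$-Lipschitz, and let $z$ have conditional density at most $p$. The measure $\phi''$ has mass at most $2$, so $\E\omega(x,r)\le4pr$ in every dimension.
\item \emph{Support vector machines.} Let $\ell(x)=(1-\langle a,x\rangle)_+$, where $a$ includes the label and its one-dimensional marginals have density at most $p$. Then $\omega(x,r)\le\mathbf 1\{|\langle a,x\rangle-1|\le r\}$. For $r\le\frac12$ this event forces $\|x\|\ge\frac12$, so $\E\omega(x,r)\le\max\{2,4p\}\,r$.
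\end{itemize}

The sharper results use one more assumption.

\begin{assumption}[Lipschitz Expected Hessian]\label{as:hessian}
The $\ell_i$ are identically distributed, and $\nabla^2R$ is $M$-Lipschitz in operator norm.
\end{assumption}

For the convex upper bounds we rescale so that $G=\mu=1$. To restore the units, replace $L$ by $L/\mu$ and $\alpha$ by $\mu\alpha$, and multiply squared distances by $G^2/\mu^2$. Fix a measurable rule $(\ell,x)\mapsto\ell'(x)\in\partial\ell(x)$. SGD is then
\[
x_{t+1}=(1-\alpha_t)x_t-\alpha_t\ell'_{i_t}(x_t),\qquad \|x_0\|\le1,\qquad 0\le\alpha_t\le\tfrac12 .
\]
There are $s_i\in\partial\ell_i(x^*)$ whose mean is $\bar s=-x^*$. Both $x^*$ and all iterates lie in the unit ball. By strong convexity, replacing one loss by $0$ moves $x^*$ by at most $1/n$. Define
\[
\Gamma_t=\prod_{k<t}(1-\alpha_k),\qquad c_{t,k}=\alpha_k\prod_{k<l<t}(1-\alpha_l),\qquad b_{t,j}=\sum_{k<t:\ i_k=j}c_{t,k}.
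\]
Thus $b_{t,j}$ is the weight of example $j$ at time $t$. The mean weight is $\bar b_t=(1-\Gamma_t)/n$. The \emph{imbalance} of a run is
\[
\varepsilon=n\max_{t\le T,\ j\le n}|b_{t,j}-\bar b_t| .
\]
For a constant step size $\alpha$ and any vectors $a_k$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big\|\sum_{k<t}c_{t,k}a_k\Big\|\le2\alpha\max_{m\le t}\Big\|\sum_{k<m}a_k\Big\| .
\end{equation}
Taking $a_k=\mathbf 1\{i_k=j\}-1/n$ shows that $\varepsilon\le2\alpha n$ whenever every epoch is a permutation.

SGDo has \emph{period} $P$, where $P$ divides $K$, if it draws an independent uniform permutation every $P$ epochs and reuses it in between. Random reshuffling has $P=1$, and single shuffling has $P=K$.

\section{SGDo Rates for Nonsmooth Losses}

Our first theorem requires no second derivatives and allows any reshuffling rule.

\begin{theorem}\label{thm:first}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth}, let $\alpha=\frac{\log T}{T}$ and $K\ge2\log T$. Let each epoch use a uniformly random permutation, with arbitrary dependence between epochs. Then, for an absolute constant $C$,
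\[
\E\|x_T-x^*\|^2\le CL\left(\frac{n\log^3T}{T^2}+\frac{\log^{3/2}T}{\sqrt n\,T}\right).
\]
\end{theorem}

In the original units the prefactor is $LG^2/\mu^3$, as in the bound of \cite{mishchenko} for smooth losses. The losses need not be identically distributed, so deterministic smooth losses are a special case. The proof is in Appendix~\ref{app:first}.

\subsection{Sketch of proof for Theorem~\ref{thm:first}}

The main tool is deterministic. It bounds the distance from SGD to a recursion whose subgradients are taken along a path $q_t$ of our choice.

\begin{lemma}\label{lem:shadow}
Let $q_t$ and $p_0$ be arbitrary points, let $u_t\in\partial\ell_{i_t}(q_t)$, and let $p_{t+1}=(1-\alpha_t)p_t-\alpha_tu_t$. If $Z_t\ge\|p_t-q_t\|+2\alpha_t$ for all $t<T$, then
\[
\|x_T-p_T\|^2\le\Gamma_T^2\|x_0-p_0\|^2+2\sum_{t<T}c_{T,t}\,Z_t\,\omega_{i_t}(q_t,Z_t).
\]
\end{lemma}

The right side does not involve $x_1,\dots,x_T$, whose dependence on the data is hard to control. Take $q_t=x^*$ and $u_t=s_{i_t}$. The vectors $s_i+x^*$ cancel over each epoch, so $Z_t\approx\alpha\sqrt n$ is admissible. The point $x^*$ is within $1/n$ of a point that is independent of $\ell_i$. The sum therefore has expectation about $L\alpha\sqrt n\,(\alpha\sqrt n+1/n)$, which gives the two terms of the theorem.

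\subsection{SGD stays close to a linear recursion}

Under Assumption~\ref{as:hessian}, let $\theta$ minimize $R(x)+\frac12\|x\|^2$, and put
\[
H=I+\nabla^2R(\theta),\qquad\gamma_i=\ell_i'(\theta),\qquad\bar\gamma=\frac1n\sum_i\gamma_i,\qquad\Sigma=\operatorname{Cov}(\gamma_1).
\]
Run the following recursion with the same indices and step sizes as SGD:
\begin{equation}\label{eq:y}
y_0=0,\qquad y_{t+1}=y_t-\alpha_t\,(Hy_t+\gamma_{i_t}-\bar\gamma).
\end{equation}

\begin{theorem}\label{thm:linear}
Under Assumptions~\ref{as:convex}--\ref{as:hessian}, fix any indices $i_0,\dots,i_{T-1}$ and step sizes $\alpha_t\le1/(1+L)$ with imbalance $\varepsilon\le1$. Then
\[
\E\|x_T-x^*-y_T\|^2\le8\Gamma_T^2+C\left(\frac{\varepsilon}{n^{3/2}}+\frac1{n^2}\right),
\]
where $C$ depends only on $L$ and $M$.
\end{theorem}

For a random order, the theorem applies conditionally on the order. Up to the remainder, comparing two orders is thus a calculation about \eqref{eq:y}, whatever the losses are.

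\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{as:convex}--\ref{as:hessian}, let $\alpha=\frac{\log T}{T}$ and $K\ge(1+L)\log T$.
\begin{enumerate}
\item[(a)] SGDo with period $P$ satisfies
\[
\E\|x_T-x^*\|^2=\tO\left(\frac{Pn^2}{T^3}+\frac1{\sqrt n\,T}\right).
\]
\end{enumerate}
Now fix the distribution of the losses, with $\Sigma\ne0$, and let $n\to\infty$.
\begin{enumerate}
\item[(b)] If $K/\log T\to\infty$ and $K^2\le P\sqrt n$, then SGDo with period $P$ satisfies
\[
\E\|x_T-x^*\|^2=(1+o(1))\,\frac{\alpha^2n}{12}\,\tr\Big(\Sigma\tanh\frac{\alpha nPH}{2}\Big).
\]
\item[(c)] If $K/\log^2T\to\infty$ and $K/n\to0$, then with-replacement SGD satisfies
\[
\E\|x_T-x^*\|^2=(1+o(1))\,\frac\alpha2\,\tr(\Sigma H^{-1}).
\]
\end{enumerate}
\end{corollary}

Parts (b) and (c) separate the two methods on every problem in the class with $\Sigma\neq0$. Part (b) interpolates between $\alpha^3n^2\tr(\Sigma H)/24$ for random reshuffling and $\alpha^2n\tr(\Sigma)/12$ for single shuffling. By part (a) and the lower bound below, any period $P\le K^2/\sqrt n$ attains the worst-case rate of reshuffling at every epoch, up to logarithms.

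To prove Theorem~\ref{thm:linear}, we apply Lemma~\ref{lem:shadow} with $q_t=x^*+y_t$. This path stays at distance about $r=\varepsilon/\sqrt n$ from $x^*$. The subgradients of one loss at $q_t$ and at $x^*$ differ by a vector with second moment $\mathcal{O}(r)$. The mean of that difference is accounted for by $H$. Its fluctuations are nearly uncorrelated across examples, because one example moves $q_t$ by only $\mathcal{O}(1/n)$. They leave a squared residual of order $r/n+1/n^2$. Appendices~\ref{app:linear} and~\ref{app:cor} give the details.

\subsection{Nonconvex losses}\label{sec:nonconvex}

Convexity and the regularizer can be dropped, at the price of a local statement that depends on $d$. In this subsection $\partial$ is the Clarke subdifferential, and $\omega_i$ is defined from $\partial f_i$.

\begin{assumption}[Nondegenerate Local Minimum]\label{as:local}
The $f_i$ are i.i.d.\ and $G$-Lipschitz on a neighborhood of a ball $B=B(\theta,D)$. Whenever $B(x,r)\subseteq B$, we have $\E\omega_i(x,r)\le Lr$. The function $\Phi=\E f_1$ satisfies $\nabla\Phi(\theta)=0$, and on $B$ its Hessian is $M$-Lipschitz and at least $I$.
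\end{assumption}

The condition on $\omega_i$ holds, for instance, for a one-hidden-layer ReLU network with squared loss and bounded data, if the one-dimensional marginals of the input have uniformly bounded densities and no hidden weight vector vanishes on $B$. Indeed, the gradient varies by $\mathcal{O}(r)$ unless the input falls in one of finitely many slabs of width $\mathcal{O}(r)$. The conditions on $\Phi$ must be checked separately.

\begin{theorem}\label{thm:nonconvex}
Under Assumption~\ref{as:local}, there is $C=C(G,L,M,D)$ with the following property. Let $n\ge Cd\log T$, $K\ge C\log T$, $\alpha=\frac{4\log T}{T}$ and $\|x_0-\theta\|\le D/4$. Fix any permutation for each epoch, and define $y_t$ by \eqref{eq:y} with $H=\nabla^2\Phi(\theta)$ and $\gamma_i=f_i'(\theta)$. With probability at least $1-T^{-2}$, the function $F$ has a Clarke stationary point in $B(\theta,D/2)$, and every such point $x^*$ satisfies
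\[
\|x_T-x^*-y_T\|^2\le C\left(\frac{d^{3/2}\log^{5/2}T}{\sqrt n\,T}+\frac{d^2\log^2T}{n^2}\right).
\]
\end{theorem}

For fixed $d$ and $K\le\sqrt n$, the rate of Corollary~\ref{cor:rates}(a) therefore holds on this event. The proof is in Appendix~\ref{app:nonconvex}.

\section{Lower Bound for Nonsmooth Losses}\label{sec:lower}

Corollary~\ref{cor:rates}(a) has the term $1/(\sqrt n\,T)$ where the smooth rate has $1/T^2$. This difference cannot be removed.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,n_0,G,L,M>0$ such that the following holds. For every even $n\ge n_0$ and every $K\ge1$, there is a distribution of losses satisfying Assumptions~\ref{as:convex}--\ref{as:hessian} with $\mu=1$, on which SGDo with period $P$, initial point $0$ and any constant step size $\alpha>0$ has
\[
\E\|x_T-x^*\|^2\ge c\left(\frac{Pn^2}{T^3}+\frac1{\sqrt n\,T}\right),
\]
provided that $P=1$ or $K\le c\sqrt n$.
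\end{theorem}

We describe the construction here and prove the theorem in Appendix~\ref{app:lower}. Write $x=(u,v,w)\in\R\times\R^{n^3}\times\R$. An example consists of three independent variables: a uniform sign $\zeta$, a uniform index $J\le n^3$, and a real number $z$. The density of $z$ is fixed, even, Lipschitz and compactly supported. It is at most $p_0=1/100$ everywhere, and equals $p_0$ on $[-3,3]$. For a small absolute constant $c_0\in(0,1)$, set
\begin{equation}\label{eq:hard}
\ell(x)=\max\{|u-z|,\ |\delta-\tau v_J|\}+\zeta w,\qquad\delta=\frac{c_0\sqrt n}{T},\qquad\tau=\sqrt{\min\{1,n\delta\}} .
\end{equation}

The coordinate $w$ produces the term $Pn^2/T^3$ and rules out very small and very large step sizes. The maximum produces the other term. An example pushes on its own coordinate $v_J$ only when $u$ lies in the notch $|u-z|\le\delta$. About $\max\{1,n\delta\}$ notches contain $u^*$, and each displaces a coordinate of $v^*$ by about $\tau/n$. Within an epoch, however, SGDo moves $u$ over a range of order $\alpha\sqrt n\ge\delta/c_0$. It is usually outside the notch when it processes such an example, so it misses most of the displacement. The resulting squared error is of order $\max\{1,n\delta\}\,\tau^2/n^2=c_0/(\sqrt n\,T)$.

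\subsection{Discussion on possible improvements}

The bounds match in $n$ and $T$ for random reshuffling, and also in $P$ when $K\le c\sqrt n$. We do not know whether the second term is necessary for $P>1$ and larger $K$. The lower bound concerns the last iterate with a constant step size, and its dimension grows with $n$. We have not optimized the dependence on $L$ and $M$ in Theorem~\ref{thm:linear}, or on $d$ in Theorem~\ref{thm:nonconvex}.

\section{Conclusions and Future Work}

On independent data, the speedup from shuffling survives when the losses have kinks, as long as their expectation is smooth. When the expected Hessian is Lipschitz, the effect of the data order is described by a linear recursion, and the kinks add an error of order $1/(\sqrt n\,T)$.

Our results concern the distance to the empirical minimizer, for orders chosen without looking at the data. It would be interesting to know how far data-dependent orders can lower the new term. Rates without strong convexity, and global rates for nonconvex losses, are also open under smoothness in expectation.

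\appendix

\section{Proof of Theorem~\ref{thm:first}}\label{app:first}

We first record a standard tail bound. Let $a_1,\dots,a_n$ lie in the unit ball and have mean $\bar a$. Let $S$ be the sum of $a_i-\bar a$ over the first $k$ entries of a uniform permutation. Then $\E\|S\|^2\le\frac{k(n-k)}{n-1}\le n$. A transposition changes $\|S\|$ by at most $2$, so the martingale that reveals the entries one at a time has increments at most $2$. Azuma's inequality gives
\begin{equation}\label{eq:prefix}
\Prob\big(\|S\|\ge\sqrt n+\xi\big)\le e^{-\xi^2/(8n)}\qquad(\xi\ge0).
\end{equation}

Apply Lemma~\ref{lem:shadow} with $q_t=p_0=x^*$ and $u_t=s_{i_t}$. Since $x^*=-\bar s$,
\[
p_t-x^*=-\sum_{k<t}c_{t,k}(s_{i_k}-\bar s).
\]
Complete epochs contribute zero to $\sum_{k<m}(s_{i_k}-\bar s)$, so each such sum is a prefix sum of one permutation. Condition on the losses and use \eqref{eq:prefix} with $\xi^2=24n\log T$, a union bound, and \eqref{eq:abel}. With probability at least $1-T^{-2}$,
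\[
\|p_t-x^*\|+2\alpha\le Z:=14\alpha\sqrt{n\log T}\qquad\text{for all }t\le T .
\]
We have $\Gamma_T\le1/T$. Also $\varepsilon\le2\alpha n\le1$, so $b_{T,j}\le2/n$. On the event above,
\[
\|x_T-x^*\|^2\le2\|x_T-p_T\|^2+2Z^2\le\frac8{T^2}+\frac{8Z}{n}\sum_j\omega_j(x^*,Z)+2Z^2 .
\]
Off the event, $\|x_T-x^*\|^2\le4$.

Let $x^{(j)}$ be the minimizer when $\ell_j$ is replaced by $0$. It is independent of $\ell_j$ and within $1/n$ of $x^*$. With the deterministic functions $\psi_j(x,r)=\E\omega_j(x,r)$, inclusion of balls gives
\[
\E\omega_j(x^*,Z)\le\E\omega_j\big(x^{(j)},Z+\tfrac1n\big)=\E\psi_j\big(x^{(j)},Z+\tfrac1n\big)\le\E\psi_j\big(x^*,Z+\tfrac2n\big).
\]
By Assumption~\ref{as:smooth}, the average of the right side over $j$ is at most $L(Z+2/n)$. As $L\ge1$,
\[
\E\|x_T-x^*\|^2\le\frac{12}{T^2}+10LZ\Big(Z+\frac2n\Big).
\]
Substituting $Z$ proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:shadow}}

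Fix $t$, and write $\alpha=\alpha_t$ and $\ell=\ell_{i_t}$. The function $h(x)=\ell(x)-\ell(q_t)-\langle u_t,x-q_t\rangle$ is convex and nonnegative. The vector $v=\ell'(x_t)-u_t$ belongs to $\partial h(x_t)$ and has norm at most $2$. Put
\[
w=p_t+\frac{\alpha}{2(1-\alpha)}v,\qquad\text{so that}\qquad\|w-q_t\|\le Z_t .
\]
Expanding $x_{t+1}-p_{t+1}=(1-\alpha)(x_t-p_t)-\alpha v$ gives the identity
\[
\|x_{t+1}-p_{t+1}\|^2=(1-\alpha)^2\|x_t-p_t\|^2+2\alpha(1-\alpha)\langle v,w-x_t\rangle .
\]
By convexity,
\[
\langle v,w-x_t\rangle\le h(w)-h(x_t)\le h(w)\le\langle\ell'(w)-u_t,w-q_t\rangle\le Z_t\,\omega_{i_t}(q_t,Z_t).
\]
Unroll the recursion, using $(1-\alpha_l)^2\le1-\alpha_l$ in the error terms. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

Fix a loss $\ell$, a point $x$ and $s\in\partial\ell(x)$. The function $h(w)=\ell(x+w)-\ell(x)-\langle s,w\rangle$ is convex, nonnegative, and nondecreasing along rays from $0$. Take $\|w\|\le r$ and $a\in\partial\ell(x+w)$ with $a\ne s$. The point $w'=w+r(a-s)/\|a-s\|$ satisfies $\|w'\|\le2r$ and $h(w')\ge r\|a-s\|$.

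Let $e=w'/\|w'\|$, and let $g$ be a standard Gaussian vector. Jensen's inequality, conditionally on $\langle g,e\rangle$, gives
\[
\E_g\ell(x+2rg)-\ell(x)=\E_gh(2rg)\ge\E_gh(2r\langle g,e\rangle e)\ge\Prob(\langle g,e\rangle\ge1)\,h(w')\ge\frac{r\|a-s\|}{7}.
\]
Hence $\omega(x,r)\le\frac{14}{r}\big(\E_g\ell(x+2rg)-\ell(x)\big)$. Average over the losses. The heat equation and the bound on the Laplacian of $R$ give $\E_gR(x+2rg)-R(x)\le2\Lambda r^2$, which proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

In this appendix and the next, $\lesssim$ hides constants that depend only on $L$ and $M$. The losses are i.i.d., so $\E\omega_j(x,r)\le Lr$ and $\E\ell_j'(x)=\nabla R(x)$ for each $j$.

Consider a point $q$ defined as a function of $n$ convex $1$-Lipschitz losses. Call it \emph{$\beta$-stable} if changing one loss moves it by at most $\beta$. We write $q^{(j)}$ for its value when $\ell_j$ is replaced by $0$, and $q^{(ij)}$ when both $\ell_i$ and $\ell_j$ are. The deterministic objects $R$, $\theta$ and $H$ are not affected by these replacements.

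\begin{lemma}\label{lem:sums}
Fix finitely many real weights $a_k$ and indices $j_k$, and let $W_j=\sum_{k:j_k=j}|a_k|$. Let $q_k,\tilde q_k$ be $\beta$-stable points with $\E\|q_k-\tilde q_k\|\le\Delta$. Let $u_k\in\partial\ell_{j_k}(q_k)$ and $\tilde u_k\in\partial\ell_{j_k}(\tilde q_k)$ depend measurably on the losses. Then
\begin{align}
\E\Big(\sum_k|a_k|\,\omega_{j_k}(q_k,2\beta)\Big)^2&\lesssim\beta\sum_jW_j^2+\beta^2\Big(\sum_jW_j\Big)^2,\label{eq:osc}\\
\E\Big\|\sum_ka_k\big(u_k-\tilde u_k-\nabla R(q_k)+\nabla R(\tilde q_k)\big)\Big\|^2&\lesssim(\Delta+\beta)\sum_jW_j^2+\beta^2\Big(\sum_jW_j\Big)^2.\label{eq:sums}
\end{align}
\end{lemma}

Set $r=\varepsilon/\sqrt n$ and $\eta^2=r/n+1/n^2$. We will apply Lemma~\ref{lem:shadow} with
\[
q_t=x^*+y_t,\qquad u_t=\ell'_{i_t}(q_t),\qquad p_0=x^*.
\]
Since $\varepsilon\le1$, we have $b_{t,j}\le2/n$ and $\alpha_t\le b_{t+1,i_t}\le2/n$. Since $I\preceq H\preceq(1+L)I$, we have $\|I-\alpha_tH\|\le1-\alpha_t$.

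\paragraph{Step 1: the path is stable and close to $x^*$.}
Changing $\ell_j$ moves $x^*$ by at most $2/n$. It moves $\gamma_j$ by at most $2$ and $\bar\gamma$ by at most $2/n$, so it moves $y_t$ by at most $2b_{t,j}+2/n$. Thus $q_t$, $x^*$ and $\theta$ are $\beta$-stable with $\beta=8/n$.

Let $w_t=-\sum_{k<t}c_{t,k}(\gamma_{i_k}-\bar\gamma)=-\sum_j(b_{t,j}-\bar b_t)(\gamma_j-\E\gamma_j)$. This is a weighted sum of independent, centered, bounded vectors, and $\sum_j(b_{t,j}-\bar b_t)^2\le r^2$. Hence $\E\|w_t\|^4\lesssim r^4$. From
\[
y_{t+1}-w_{t+1}=(I-\alpha_tH)(y_t-w_t)-\alpha_t(H-I)w_t
\]
we get $\|y_t-w_t\|\le L\sum_kc_{t,k}\|w_k\|$. Moreover, $\bar\gamma+\theta\in\partial F(\theta)$ is an average of independent, centered, bounded vectors, and $\|x^*-\theta\|\le\|\bar\gamma+\theta\|$. Therefore
\begin{equation}\label{eq:fourth}
\E\|y_t\|^4\lesssim r^4,\qquad\E\|x^*-\theta\|^4\lesssim n^{-2}.
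\end{equation}

\paragraph{Step 2: the residual is small.}
Let $z_t=p_t-q_t$. Unrolling the two recursions gives
\[
p_t-x^*=-\sum_{k<t}c_{t,k}(u_k-\bar s),\qquad y_t=-\sum_{k<t}c_{t,k}\big(\nabla^2R(\theta)y_k+\gamma_{i_k}-\bar\gamma\big).
\]
Since $\sum_j(b_{t,j}-\bar b_t)=0$, it follows that $-z_t=A_1+A_2+A_3$, where
\begin{align*}
A_1&=\sum_{k<t}c_{t,k}\big(u_k-s_{i_k}-\nabla R(q_k)+\nabla R(x^*)\big),\\
A_2&=\sum_j(b_{t,j}-\bar b_t)\big(s_j-\gamma_j-\nabla R(x^*)+\nabla R(\theta)\big),\\
A_3&=\sum_{k<t}c_{t,k}\big(\nabla R(q_k)-\nabla R(x^*)-\nabla^2R(\theta)y_k\big).
\end{align*}
For $A_1$, use \eqref{eq:sums} with $W_j\le2/n$ and $\Delta\lesssim r$. This gives $\E\|A_1\|^2\lesssim\eta^2$. For $A_2$, use it with $W_j\le\varepsilon/n$ and $\Delta\lesssim n^{-1/2}$. This gives $\E\|A_2\|^2\lesssim\varepsilon^2n^{-3/2}\le\eta^2$. The $k$-th bracket in $A_3$ has norm at most $M\|y_k\|(\|y_k\|+\|x^*-\theta\|)$, so \eqref{eq:fourth} gives $\E\|A_3\|^2\lesssim r^2/n\le\eta^2$. Hence
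\begin{equation}\label{eq:z}
\E\|z_t\|^2\lesssim\eta^2\qquad(t\le T).
\end{equation}

\paragraph{Step 3: a radius that is independent of the current loss.}
Fix $t<T$, let $j=i_t$, and define
\[
V=2\beta+\sum_{k<t:\ i_k\ne j}c_{t,k}\,\omega_{i_k}\big(q_k^{(j)},\beta\big).
\]
This quantity does not depend on $\ell_j$. Recall that $p_t=\Gamma_tx^*-\sum_kc_{t,k}u_k$. Replacing $\ell_j$ by $0$ changes $q_t$ by at most $\beta$. It changes $\Gamma_tx^*$ and the terms with $i_k=j$ by at most $1/n+b_{t,j}\le\beta$ in total. It changes every other $u_k$ by at most $\omega_{i_k}(q_k^{(j)},\beta)$. Thus $\|z_t-z_t^{(j)}\|\le V$. Since $\omega_{i_k}(q_k^{(j)},\beta)\le\omega_{i_k}(q_k,2\beta)$, inequality \eqref{eq:osc} gives $\E V^2\lesssim n^{-2}$.

Now take $Z_t=\|z_t^{(j)}\|+V+4/n$. Then
\[
\|z_t\|+2\alpha_t\le Z_t\le\|z_t\|+2V+4/n,
\]
so $Z_t$ is admissible in Lemma~\ref{lem:shadow}, and $\E Z_t^2\lesssim\eta^2$. The pair $(q_t^{(j)},Z_t)$ is independent of $\ell_j$. Therefore
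\[
\E\big[Z_t\,\omega_j(q_t,Z_t)\big]\le\E\big[Z_t\,\omega_j(q_t^{(j)},Z_t+\beta)\big]\le L\,\E[Z_t(Z_t+\beta)]\lesssim\eta^2 .
\]
As $\sum_tc_{T,t}\le1$, Lemma~\ref{lem:shadow} gives $\E\|x_T-p_T\|^2\le4\Gamma_T^2+C\eta^2$. Finally, $x_T-x^*-y_T=(x_T-p_T)+z_T$, and \eqref{eq:z} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sums}}

Let $q,\tilde q$ be $\beta$-stable and let $i\ne j$. Using $\omega_j\le2$ and conditioning on the other losses,
\begin{align*}
\E\,\omega_j(q,2\beta)^2&\le2\,\E\,\omega_j(q^{(j)},3\beta)\le6L\beta,\\
\E\,\omega_i(q,2\beta)\,\omega_j(\tilde q,2\beta)&\le\E\,\omega_i(q^{(ij)},4\beta)\,\omega_j(\tilde q^{(ij)},4\beta)\le16L^2\beta^2 .
\end{align*}
Also $\E\omega_j(q,2\beta)\le3L\beta$. Define
\[
\Omega_j=\sum_{k:j_k=j}|a_k|\big(\omega_j(q_k,2\beta)+\omega_j(\tilde q_k,2\beta)+2L\beta\big).
\]
The bounds above give $\E\Omega_j^2\lesssim(\beta+\beta^2)W_j^2$ and $\E\Omega_i\Omega_j\lesssim\beta^2W_iW_j$. So $\E(\sum_j\Omega_j)^2$ obeys the bound in \eqref{eq:osc}, which proves \eqref{eq:osc}.

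Let $X_j$ be the part of the sum in \eqref{eq:sums} with $j_k=j$. Put $\nu_j(x)=\ell_j'(x)-\nabla R(x)$ and
\[
Y_j=\sum_{k:j_k=j}a_k\big(\nu_j(q_k^{(j)})-\nu_j(\tilde q_k^{(j)})\big),\qquad Y_j^{(i)}=\sum_{k:j_k=j}a_k\big(\nu_j(q_k^{(ij)})-\nu_j(\tilde q_k^{(ij)})\big).
\]
Then $\|X_j-Y_j\|\le\Omega_j$ and $\|Y_j-Y_j^{(i)}\|\le\Omega_j$. It remains to bound $\E\|\sum_jY_j\|^2$.

Both $Y_j$ and $Y_j^{(i)}$ have mean zero given all losses other than $\ell_j$, and $Y_j^{(i)}$ does not depend on $\ell_i$. For $i\ne j$ this yields
\[
\E\langle Y_i,Y_j\rangle=\E\big\langle Y_i-Y_i^{(j)},\,Y_j-Y_j^{(i)}\big\rangle\le\E\Omega_i\Omega_j\lesssim\beta^2W_iW_j .
\]
For fixed $x,x'$ we have $\E\|\nu_j(x)-\nu_j(x')\|^2\le\E\|\ell_j'(x)-\ell_j'(x')\|^2\le2L\|x-x'\|$. By Cauchy--Schwarz, $\E\|Y_j\|^2\le2L(\Delta+2\beta)W_j^2$. Summing over $i$ and $j$ proves \eqref{eq:sums}. \qed

\section{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

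We first solve \eqref{eq:y} for period $P$. Let $e$ be a unit eigenvector of $H$ with eigenvalue $\lambda$. Put $a=1-\alpha\lambda$ and $\sigma^2=e^\top\Sigma e$. With $\bar a=\frac1n\sum_{k<n}a^k$, define
\[
V(a)=\sum_{k<n}(a^k-\bar a)^2=\frac1n\sum_{k<l<n}(a^k-a^l)^2 .
\]
A block of $P$ epochs with permutation $\pi$ multiplies $\langle e,y\rangle$ by $a^{nP}$ and then adds
\[
-\alpha\Big(\sum_{m<P}a^{nm}\Big)\sum_{k<n}(a^{n-1-k}-\bar a)\langle e,\gamma_{\pi(k)}\rangle .
\]
The last sum has second moment $\sigma^2V(a)$. Given the losses, these sums are centered and independent across blocks. So for $0\le a<1$,
\begin{equation}\label{eq:exact}
\E\langle e,y_T\rangle^2=\sigma^2\alpha^2\cdot\frac{V(a)}{(1-a^n)^2}\cdot\frac{1-a^{nP}}{1+a^{nP}}\cdot(1-a^{2T}).
\end{equation}
Since $a^k\in[a^n,1]$, we have $V(a)\le n(1-a^n)^2$. For $0\le k\le l\le n$, the difference $a^k-a^l$ lies between $a^n(1-a)(l-k)$ and $(1-a)(l-k)$. Hence for $0<a<1$,
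\begin{equation}\label{eq:V}
a^{2n}\,\frac{n^2-1}{12n}\le\frac{V(a)}{(1-a^n)^2}\le a^{-2n}\,\frac{n^2-1}{12n}.
\end{equation}
Put $h=\alpha n=(\log T)/K$. For SGDo we have $\varepsilon\le2h\le1$, so Theorem~\ref{thm:linear} gives
\begin{equation}\label{eq:rem}
\E\|x_T-x^*-y_T\|^2\lesssim hn^{-3/2}+n^{-2}.
\end{equation}

\emph{(a)} Sum \eqref{eq:exact} over an eigenbasis, using $\tr\Sigma\le1$ and $1-a^{nP}\le\alpha\lambda nP$. This gives $\E\|y_T\|^2\lesssim P\alpha^3n^2$. If $K\le\sqrt n$, then $n^{-2}\le1/(\sqrt n\,T)$, and \eqref{eq:rem} proves the claim. If $K\ge\sqrt n$, then $n/T^2\le1/(\sqrt n\,T)$, and Theorem~\ref{thm:first} proves it.

\emph{(b)} Here $a^n\to1$ and $a^T\to0$. Also $\frac{1-a^{nP}}{1+a^{nP}}=\tanh\big(\frac{nP}{2}\log\frac1a\big)=(1+o(1))\tanh\frac{\alpha nP\lambda}{2}$. By \eqref{eq:exact} and \eqref{eq:V}, $\E\|y_T\|^2$ has the stated asymptotics, which are of order $h^2\min\{1,hP\}/n$. The conditions $K^2\le P\sqrt n$ and $P\le K$ imply $h\min\{1,hP\}\sqrt n\ge\log T$. So \eqref{eq:rem} is of lower order, and Minkowski's inequality finishes the proof.

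\emph{(c)} With independent indices,
\[
\E\|y_T\|^2=\Big(1-\frac1n\Big)\alpha^2\sum_{k<T}\tr\big((I-\alpha H)^{2k}\Sigma\big)=(1+o(1))\frac\alpha2\tr(\Sigma H^{-1}).
\]
Each $b_{t,j}-\bar b_t$ is a sum of independent centered terms bounded by $\alpha$, with total variance at most $\alpha/n$. Bernstein's inequality and a union bound give $\varepsilon\lesssim(\log T)/\sqrt K=o(1)$ with probability at least $1-T^{-2}$. In every case $\|x_T-x^*-y_T\|\le4$. By Theorem~\ref{thm:linear}, the mean squared remainder is $\mathcal{O}(n^{-3/2}K^{-1/2}\log T+n^{-2})$, which is $o(\alpha)$ because $K/n\to0$. \qed

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

Constants here depend only on $G,L,M,D$. Put
\[
\lambda=d\log T,\qquad h=\alpha n,\qquad\eta=\sqrt{\lambda/n},\qquad r=h\eta,\qquad B'=B(\theta,D/2).
\]
By choosing $C$ large, we may assume that $h$ and $\eta$ are as small as needed. In particular, an epoch that starts in $B'$ stays in $B(\theta,3D/4)$. At a fixed interior point $x$ of $B$ we have $\omega_i(x,0)=0$ almost surely, so $\E f_i'(x)=\nabla\Phi(x)$. Subdividing a segment shows that $\E\|f_i'(x)-f_i'(x')\|\le L\|x-x'\|$ for interior points.

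\begin{lemma}\label{lem:uniform}
With probability at least $1-T^{-2}$, the following holds for the permutation $\pi$ of every epoch. First, all prefix sums of $\gamma_{\pi(k)}$ have norm $\mathcal{O}(n\eta)$. Second, let $x_0,\dots,x_n$ be either the SGD path along $\pi$ from any $x_0\in B'$, or any constant path in $B'$. Let $x'\in B'$ and $s_i\in\partial f_i(x')$ be arbitrary, and let $\Delta=\max_k\|x_k-x'\|$. Then for all $m\le n$,
\begin{equation}\label{eq:uniform}
\Big\|\sum_{k<m}\big(f'_{\pi(k)}(x_k)-s_{\pi(k)}-\nabla\Phi(x_k)+\nabla\Phi(x')\big)\Big\|\lesssim n\big(\eta\sqrt\Delta+\eta^2\big).
\end{equation}
\end{lemma}

The rest of the proof is deterministic on this event.

\paragraph{Step 1: stationary points.}
Apply \eqref{eq:uniform} to the constant path at $\theta$. Since $\|\bar\gamma\|\lesssim\eta$, every $\bar s\in\frac1n\sum_i\partial f_i(x')$ satisfies $\|\bar s-\nabla\Phi(x')\|\lesssim\eta$. This set contains $\partial F(x')$, and $\langle\nabla\Phi(x'),x'-\theta\rangle\ge\|x'-\theta\|^2$. On the boundary of $B'$, every element of $\partial F$ therefore has a positive outward component. So a minimizer of $F$ over $B'$ is interior, and hence stationary. Moreover, every stationary $x^*\in B'$ has $\|x^*-\theta\|\lesssim\eta$.

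Fix such an $x^*$, with $s_i\in\partial f_i(x^*)$ summing to zero. Let $\kappa_i=s_i-\gamma_i+\bar\gamma$. These vectors sum to zero. Up to sign, they are the summands of \eqref{eq:uniform} for the constant path at $\theta$ and $x'=x^*$, with their mean subtracted. Within each epoch their prefix sums are therefore $\mathcal{O}(n\eta^{3/2})$, and those of the $s_i$ are $\mathcal{O}(n\eta)$.

\paragraph{Step 2: the iterates approach $x^*$.}
Consider an epoch $x_0,\dots,x_n$ with $x_0\in B'$. Write $e_k=x_k-x^*$ and $\Delta=\max_k\|e_k\|$. By \eqref{eq:uniform} and Step 1,
\[
\|e_m-e_0\|\lesssim h\Delta+r+h(\eta\sqrt\Delta+\eta^2)\lesssim h\Delta+r .
\]
For small $h$ this gives $\Delta\le2\|e_0\|+\mathcal{O}(r)$. At $m=n$ the $s_i$ cancel, so
\[
e_n=e_0-h\big(\nabla\Phi(x_0)-\nabla\Phi(x^*)\big)+\mathcal{O}\big(h(h\Delta+r+\eta\sqrt\Delta+\eta^2)\big).
\]
The first two terms together have norm at most $(1-h)\|e_0\|$. Using $\eta\sqrt\Delta\le c\Delta+\eta^2/c$ with a small constant $c$, we obtain
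\[
\|e_n\|\le(1-h/2)\|e_0\|+\mathcal{O}\big(h(r+\eta^2)\big).
\]
By induction, every epoch starts in $B'$. Since $(1-h/2)^{K/2}\le1/T\le\eta^2$, we have $\Delta\lesssim r+\eta^2$ in each of the last $\lfloor K/2\rfloor$ epochs.

\paragraph{Step 3: comparison with the linear recursion.}
Return to global time, and put $\xi_t=f'_{i_t}(x_t)-s_{i_t}-He_t$. Then
\[
e_{t+1}-y_{t+1}=(I-\alpha H)(e_t-y_t)-\alpha(\xi_t+\kappa_{i_t}).
\]
Let $Q=\eta\sqrt r+\eta^2$, and consider one of the last $\lfloor K/2\rfloor$ epochs. There,
\[
\|\nabla\Phi(x_t)-\nabla\Phi(x^*)-He_t\|\lesssim\Delta(\Delta+\eta)\lesssim Q .
\]
Together with \eqref{eq:uniform}, this shows that the prefix sums of $\xi_t$ within the epoch are $\mathcal{O}(nQ)$. Those of $\kappa_{i_t}$ are $\mathcal{O}(Q/\alpha)$, because $\alpha n\eta^{3/2}=r\sqrt\eta\le\eta\sqrt r$, and their total is zero. For vectors $a_k$ with prefix sums $S_m$, summation by parts gives
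\[
\Big\|\sum_{k<n}(I-\alpha H)^{n-1-k}a_k\Big\|\le\|S_n\|+hL\max_m\|S_m\| .
\]
The epoch therefore multiplies $\|e-y\|$ by at most $e^{-h}$ and adds $\mathcal{O}(hQ)$. Before these epochs $\|e-y\|=\mathcal{O}(1)$, and $e^{-h\lfloor K/2\rfloor}\lesssim1/T\le Q$. Hence $\|e_T-y_T\|\lesssim Q$. Finally, $Q^2\lesssim\alpha\lambda^{3/2}/\sqrt n+\lambda^2/n^2$. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use Freedman's inequality \cite{freedman}. If a real martingale $S_m$ starts at zero, has increments bounded by $b$, and has predictable variance $V_m$, then
\[
\Prob(\exists m:\ S_m\ge\xi,\ V_m\le v)\le\exp\big(-\xi^2/(2v+2b\xi)\big).
\]

First let $x_0$ and $x'$ belong to a fixed $(1/n)$-net of $B'$, and let $s_i=f_i'(x')$. The point $x_k$ is independent of $f_{\pi(k)}$. The summands in \eqref{eq:uniform} are thus martingale differences, bounded by $4G$, with conditional second moment at most $2GL\|x_k-x'\|$. Apply Freedman's inequality along each direction in a $\frac12$-net of the unit sphere, and for each dyadic upper bound on $\Delta$ down to $1/n$. Over all epochs, net points, directions and scales there are $e^{\mathcal{O}(\lambda)}$ cases. A union bound gives the estimate $\mathcal{O}(\sqrt{n\lambda\Delta}+\lambda)$, which is \eqref{eq:uniform} on the net.

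The same argument bounds the prefix sums of the centered vectors $\gamma_{\pi(k)}$. With $\rho=2\lambda/n$, it also gives
\begin{equation}\label{eq:bracket}
\sum_{k<n}\omega_{\pi(k)}(x_k,\rho)\lesssim\lambda
\end{equation}
for both kinds of path from each net point, since the terms lie in $[0,2G]$ and have conditional mean at most $L\rho$.

Now let $x_0\in B'$ be arbitrary, and let $\hat x_k$ be the path from the nearest net point. If $\|x_k-\hat x_k\|\le\rho$ for all $k<m$, then \eqref{eq:bracket} gives $\|x_m-\hat x_m\|\le1/n+\mathcal{O}(\alpha\lambda)\le\rho$ for small $h$. So the two paths stay within $\rho$ of each other. By \eqref{eq:bracket} again, replacing the path, $x'$ and the $s_i$ by their net versions changes the sum in \eqref{eq:uniform} by $\mathcal{O}(\lambda)$. It changes $\Delta$ by $\mathcal{O}(\eta^2)$. Both changes are absorbed by the right side of \eqref{eq:uniform}. \qed

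\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Implicit constants here are absolute and do not depend on $c_0$. We choose $c_0$ first and $n_0$ afterwards.

The loss \eqref{eq:hard} is convex and $\sqrt2$-Lipschitz. Its first term equals
\[
\tfrac12|u-\tau v_J+\delta-z|+\tfrac12|u+\tau v_J-\delta-z| .
\]
Given $J$ and $\zeta$, the gradient is constant on $B(x,r)$ unless $z$ lies in one of two intervals of length $2\sqrt2\,r$. This verifies Assumption~\ref{as:smooth}. The second derivative of $a\mapsto\E|a-z|$ is twice the density of $z$, which is Lipschitz. This verifies Assumption~\ref{as:hessian}.

\paragraph{The coordinate $w$.}
Here $w^*=-\bar\zeta$ and $w_T-w^*=a^T\bar\zeta+y_T$, where $a=1-\alpha$ and $y$ solves \eqref{eq:y} with $H=1$ and $\gamma_i=\zeta_i$. Since $y_T$ is centered given the data,
\[
\E(w_T-w^*)^2=a^{2T}/n+\E y_T^2 .
\]
Both terms in the theorem are at most $1/n$. We consider three ranges of $\alpha$.
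\begin{itemize}
\item If $\alpha\le1/T$, then $a^{2T}/n\ge1/(16n)$.
\item If $\alpha\ge1/n$, then $a^n\ge0$ because $n$ is even, and the last block in Appendix~\ref{app:cor} gives $\E y_T^2\ge\alpha^2V(a)$. For $\alpha>1$ we have $V(a)\ge(1-a)^2/2\ge1/2$. For $\alpha\le1$ we have $a^k\ge7/8$ when $k\le1/(8\alpha)$, and $a^l\le5/8$ when $l\ge n/2$, so $V(a)\ge1/(256\alpha)$. In both cases $\E y_T^2\gtrsim1/n$.
\item If $1/T\le\alpha\le1/n$, then \eqref{eq:exact} and \eqref{eq:V} give $\E y_T^2\gtrsim\alpha^2n\min\{1,\alpha nP\}\ge Pn^2/T^3$. If also $\alpha\ge n^{-5/4}$, the same bound gives $\E y_T^2\gtrsim\alpha^3n^2\ge\alpha/\sqrt n\ge1/(\sqrt n\,T)$.
\end{itemize}
It remains to prove $\E\|v_T-v^*\|^2\gtrsim\delta/n$ when $1/T\le\alpha\le n^{-5/4}$.

\paragraph{The coordinates $u$ and $v$.}
The indices $J_1,\dots,J_n$ are distinct with probability at least $\frac12$, independently of everything else. Condition on distinct values, and write $v_i$ for $v_{J_i}$. Put $\kappa=\tau/(2n)$. Call example $i$ \emph{active} if $v_i^*\ge\kappa$, and let $m$ be the number of active examples.

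\begin{lemma}\label{lem:active}
Every active example has $|u^*-z_i|\le\delta$, and $\E m\ge\frac{p_0}{2}\max\{1,n\delta\}$.
\end{lemma}

Each step multiplies $v_i$ by $1-\alpha$. A step on example $i$ also adds at most $\alpha\tau^2\le\alpha n\delta$ in absolute value to $\tau v_i$. The addition is nonnegative if $\tau v_i<\delta$ and nonpositive if $\tau v_i>\delta$. Since $\alpha+\alpha n\le1$, induction gives $0\le\tau v_i\le2\delta$ at all times. Consequently, if $|u_t-z_{i_t}|>\delta$, the loss has derivative $\operatorname{sign}(u_t-z_{i_t})$ in $u$ and derivative zero in $v$.

Call step $t$ a \emph{hit} if $i_t$ is active and $|u_t-z_{i_t}|\le\delta$. Let $N_k$ be the number of hits in epoch $k$.

\begin{lemma}\label{lem:hits}
For small enough $c_0$ and $n\ge n_0$, there is an event $\mathcal G$, determined by the $z_i$, with $\Prob(\mathcal G)\ge1-n^{-2}$, on which every epoch satisfies
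\[
\E[N_k\mid\mathrm{data}]\le\frac m{32}+\mathbf 1\{P>1\}.
\]
\end{lemma}

A hit in epoch $k$ contributes at most $\tau\alpha(1-\alpha)^{n(K-k)}$ to the final value $v_{i,T}$ of the corresponding coordinate. These weights sum over $k$ to at most $2\tau/n=4\kappa$. The inequality $\xi^2\ge2\kappa\xi-\kappa^2$ gives
\[
\|v_T-v^*\|^2\ge\sum_{i\text{ active}}\big(2\kappa(v_i^*-v_{i,T})-\kappa^2\big)\ge m\kappa^2-2\kappa\sum_{i\text{ active}}v_{i,T}.
\]
Take expectations on $\mathcal G$, and use $m\le n$ and Lemma~\ref{lem:hits}:
\[
\E\|v_T-v^*\|^2\ge\kappa^2\Big(\tfrac34\big(\E m-\tfrac1n\big)-8\cdot\mathbf 1\{P>1\}\Big).
\]
If $K\le c\sqrt n$ with $c$ small, then $n\delta=c_0\sqrt n/K$ is large and $\E m\ge40$. In both cases of the theorem, the right side is therefore at least
\[
\tfrac12\kappa^2\,\E m\gtrsim\frac{\tau^2\max\{1,n\delta\}}{n^2}=\frac\delta n=\frac{c_0}{\sqrt n\,T}.
\]
This proves the theorem. \qed

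\subsection{Proof of Lemma~\ref{lem:active}}

For fixed $u$, the optimal $v_i$ minimizes $\max\{|u-z_i|,|\delta-\tau v|\}+nv^2/2$. Since $\tau^2\le n\delta$, the minimizer is
\[
v=\min\big\{\tau/n,\ (\delta-|u-z_i|)_+/\tau\big\}.
\]
Write the minimum value as $\phi(u-z_i)$. The function $\phi$ is even, convex and continuously differentiable, with
\[
\phi'(a)=\min\big\{1,\ (1-n(\delta-a)/\tau^2)_+\big\}\qquad(a\ge0).
\]
Thus $u^*$ is the root of $u+\frac1n\sum_i\phi'(u-z_i)$, and $|u^*|\le1$. Example $i$ is active exactly when $|u^*-z_i|\le\delta'$, where $\delta'=\delta-\tau^2/(2n)\in[\delta/2,\delta]$ and $\phi'(\delta')=\frac12$.

Fix $i$ and condition on the other examples. The function $\Psi(u)=u+\frac1n\sum_{j\ne i}\phi'(u-z_j)$ is continuous and strictly increasing. Let $o=\Psi^{-1}(0)$ and $o^\pm=\Psi^{-1}(\pm\frac1{2n})$. Evaluating $\Psi(u)+\phi'(u-z_i)/n$ at $u=z_i\pm\delta'$ shows that $i$ is active exactly when
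\[
z_i\in[o^--\delta',\ o^++\delta']\subseteq[-3,3].
\]
The conditional probability of this event is at least $p_0(o^+-o^-+\delta)$. This settles the case $n\delta\ge1$.

Suppose $n\delta<1$. Removing the term $j$ from $\Psi$ moves $o$ by at most $1/n$, so $\Prob(|z_j-o|\le2/n)\le6p_0/n$. With probability at least $\frac12$, no $z_j$ with $j\ne i$ is that close to $o$. Then $\Psi(u)=u-o$ for $|u-o|\le1/n$, and $o^+-o^-=1/n$. So $i$ is active with probability at least $p_0/(2n)$. \qed

\subsection{Proof of Lemma~\ref{lem:hits}}

Let $\mathcal G$ be the event that every interval $I$ contains $\mathcal{O}(n|I|+\log n)$ of the $z_i$, and that at least $n/3$ of them lie on each side of $[-3,3]$. Chernoff bounds, applied to the two sides and to a partition of the support into intervals of length $(\log n)/n$, give $\Prob(\mathcal G)\ge1-n^{-2}$. Fix data in $\mathcal G$.

Put $g_i=u^*+\phi'(u^*-z_i)$, so that $\sum_ig_i=0$. Put $r=\alpha\sqrt n$, so that $\delta\le c_0r$. Consider one epoch, with permutation $\pi$ and iterates $u_0,\dots,u_n$, and let $S_k=\sum_{l<k}g_{\pi(l)}$. By \eqref{eq:prefix}, the event $\mathcal E$ that $\max_k|S_k|\lesssim\sqrt{n\log n}$ has probability $1-o(1)$.

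\paragraph{Step 1: a hit constrains a prefix sum.}
Let $\rho=\max_k|u_k-u^*|$ and $A=\max_k|u_k-u_0+\alpha S_k|$. If $|z_i-u^*|>\rho+\delta$, then the derivative of $\ell_i$ in $u$ equals $\phi'(u^*-z_i)$ throughout the epoch. Hence, on $\mathcal G$,
\[
A\lesssim\alpha(n\rho+n\delta+\log n).
\]
At a hit, $|u_k-u^*|\le2\delta$. If the epoch contains a hit, it follows that $\rho\le2\delta+2\alpha\max_k|S_k|+2A$. Since $\alpha n\le n^{-1/4}$, on $\mathcal E$ these two inequalities give $\rho\lesssim r\sqrt{\log n}$ and then $A=o(r)$. So for $n\ge n_0$, on $\mathcal E$,
\begin{equation}\label{eq:hit}
\text{a hit at position $k$ implies}\qquad\Big|S_k-\frac{u_0-u^*}{\alpha}\Big|\le3c_0\sqrt n .
\end{equation}

\paragraph{Step 2: anti-concentration.}
Delete one or two active examples. Let $X$ be the sum of the $g_i$ over a uniform $l$-subset of the rest, where $c_0n\le l\le(1-c_0)n$. We claim that every interval $I$ of length $12c_0\sqrt n$ satisfies
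\begin{equation}\label{eq:anti}
\Prob(X\in I)\lesssim\sqrt{c_0}+o(1).
\end{equation}
Form $\lfloor n/3\rfloor$ disjoint pairs, each with one $z_i<-3$ and one $z_j>3$. These examples are not active, and $g_i=u^*+1$, $g_j=u^*-1$. Call a pair split if exactly one of its members is in the subset. The number of split pairs has mean $\gtrsim c_0n$ and changes by at most $2$ under a transposition. By Azuma's inequality it is $\gtrsim c_0n$ with probability $1-o(1)$. Condition on everything except which member of each split pair was chosen. Then $X$ is a constant plus a sum of $\gtrsim c_0n$ independent uniform signs. Each value of such a sum has probability $\mathcal{O}((c_0n)^{-1/2})$, which proves \eqref{eq:anti}.

\paragraph{Step 3: counting hits.}
Let $N$ be the number of hits in the epoch. If $P=1$, then $\pi$ is independent of $u_0$. The position $k$ of a given active example is uniform, and its predecessors form a uniform $k$-subset of the other examples. By \eqref{eq:hit} and \eqref{eq:anti}, it produces a hit with probability $\mathcal{O}(\sqrt{c_0})+o(1)\le1/32$. Hence $\E N\le m/32$.

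For general $P$, the permutation $\pi$ is still uniform. Take two distinct active examples, at positions $k<k'$. If both produce hits and $\mathcal E$ holds, then \eqref{eq:hit} gives $|S_{k'}-S_k|\le6c_0\sqrt n$, a condition that does not involve $u_0$. The number $l=k'-k-1$ takes each value with probability at most $2/n$. Given the two positions, the examples between them form a uniform $l$-subset of the rest. By \eqref{eq:anti}, both examples produce hits with probability $\mathcal{O}(\sqrt{c_0})+o(1)\le2^{-10}$. Thus $(\E N)^2-\E N\le\E[N(N-1)]\le m^2/2^{10}$, which gives $\E N\le1+m/32$. \qed

\end{document}
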